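\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PX}{\mathrm{P}_X}
\newcommand{\HoT}{\texttt{HistOfTree}}

\title{Short Proofs for Locally Private Estimation with Public Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Jia and Yang found the mini-max rate of H\"older regression when the label and some of the features are locally private and the other features are public. We prove both halves of their result from first principles. For the lower bound, we bound the deviation of a likelihood ratio from one in $L_1$ and in $L_\infty$, and multiply. This gives the private and non-private terms at once. For the upper bound, we check the sign of one sum at two points in each cell of their \HoT{} estimator. The original upper bound is stated for a range of privacy budgets that is too wide at both ends. We give counterexamples and correct the range. With a reweighted estimator, the same two arguments determine the mini-max risk up to constants for every budget and every personalized choice of private features.
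\end{abstract}

\section{Introduction}

Local differential privacy (LDP) lets users randomize their records before anyone collects them, at a high statistical price \citep{duchi}. For $\alpha$-H\"older regression in $d$ dimensions, the exponent of the rate falls from $2\alpha/(2\alpha+d)$ to $2\alpha/(2\alpha+2d)$ \citep{berrett,gyorfi}. Often only part of a record is sensitive. \citet{ma} modeled this by \emph{semi-feature LDP}. Their main result is that protecting the label and $s^*$ features gives the exponent $2\alpha/(2\alpha+d+s^*)$. It consists of a lower bound for sequentially interactive mechanisms (their Theorem~4.2) and a high-probability upper bound for the \HoT{} estimator, which also allows users to protect different features (their Theorem~4.3).

The original proofs use a good deal of machinery. The lower bound combines the private information inequality of \citet{duchi}, tensorization of the Kullback--Leibler divergence and Assouad's lemma, and quotes its non-private term from the literature. The upper bound rests on ten lemmas. These split the risk into three errors, treat numerators and denominators separately, and control the data-dependent partition by VC covering numbers.

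We show that these steps can be avoided. Our contributions are the following.
\begin{itemize}
\item We prove the lower bound directly from the definition of privacy and the Cauchy--Schwarz inequality (Appendix~\ref{app:lower}). The result is stronger than the original: it covers personalized preferences and improves the dependence on large budgets $\varepsilon$.
\item We prove the upper bound with one lemma, which is a Chernoff bound (Appendices~\ref{app:upper} and~\ref{app:lemma}). The estimator, its data-dependent tree and the personalized preferences are unchanged, and the bound holds in the supremum norm.
\item We correct the range of $\varepsilon$. The upper bound holds for each fixed $\varepsilon>0$, and more generally on the range \eqref{eq:range}. It is false on the wider range originally stated (Proposition~\ref{prop:range}). A reweighted estimator, covered by the same lemma, recovers the claimed rate as $\varepsilon\to0$ and matches our lower bound in all cases (Theorem~\ref{thm:weighted}).
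\end{itemize}

\section{Related Work}

\paragraph{Public Features}
The case with no public feature is due to \citet{berrett} and \citet{gyorfi}, and the latter work is the model for the lower bound of \citet{ma}. \citet{zhao} treat the case where all features are public, using a reduction to testing and Kullback--Leibler bounds. \citet{wang26} study data valuation under semi-feature LDP, with lower bounds for fixed reporting mechanisms. For regression with an intermediate number of private features, we know of no proof other than the original one. Matching bounds for personalized preferences are left open in Section~6 of \citet{ma}.

\paragraph{Proof Techniques}
Our ingredients have precedents. Averaging over a hypercube of signs is the idea of \citet{assouad}, and our two-point step is a crude form of the constrained risk inequality of \citet{brown}. Comparing a private channel with its smallest value is the starting point of \citet{duchi}. \citet{ruan} tensorize $\chi^2$ bounds under LDP. A product of an $L_\infty$ bound and an $L_1$ bound occurs in the analysis of privacy loss by \citet{drv}. The factor $e^{-\varepsilon}(e^\varepsilon-1)^2$ is known from \citet{ye} and from the $\chi^2$ contraction bounds of \citet{asoodeh}. Our observation is that, for a bump on one cell, the $L_1$ norm sees all $d$ dimensions and the $L_\infty$ norm sees the $s^*$ private ones, so their product has the exponent $d+s^*$.

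Locating an estimator by the signs of its estimating equation is a standard device in M-estimation \citep{huber}. Our reweighted estimator applies the optimized unary encoding of \citet{wang17} to cell--label pairs, which \citet{wang26} privatize with Laplace noise. Giving less weight to noisier users is also standard; see, for example, \citet{chaudhuri}.

\section{Methodology}

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:hot} recalls the estimator. Both are those of \citet{ma}.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Notations}
The records $(X_i,Y_i)$, $1\le i\le n$, are i.i.d.\ from a law $\mathrm P$ on $[0,1]^d\times[-M,M]$, and $f^*(x)=\E[Y\mid X=x]$. The excess least squares risk of $f$ is
\[
\mathcal E(f)=\int (f-f^*)^2\,d\PX\le\|f-f^*\|_\infty^2 .
\]
\emph{Clipping} means projecting the values of an estimator onto $[-M,M]$. It never increases the error. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, $M$ and the constants in our hypotheses. A standard Laplace variable has density $e^{-|z|}/2$. We write $\wedge$ and $\vee$ for minimum and maximum, and put
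\begin{equation}\label{eq:psi}
\psi=(e^\varepsilon-1)(1-e^{-\varepsilon})=4\sinh^2(\varepsilon/2),
\qquad\text{so that}\qquad \varepsilon^2\le\psi\le(e^\varepsilon-1)^2 .
\end{equation}

\paragraph{Semi-feature LDP}
A known, non-random matrix $W$ has $W_i^\ell=1$ if user $i$ protects feature $\ell$, and $W_i^\ell=0$ otherwise. Let $s_i=\sum_\ell W_i^\ell$. The preferences are \emph{aligned} if $W_i^\ell=\one\{\ell\le s^*\}$ for all $i$, and \emph{personalized} in general.

\begin{definition}[\textbf{Semi-feature LDP}]\label{def:ldp}
Users speak in turn, and user $i$ draws a message $Z_i$ from a kernel $\mathrm R_i(\cdot\mid X_i,Y_i,Z_{1:i-1})$. The mechanism is \emph{$\varepsilon$-semi-feature LDP} if
\[
\mathrm R_i(S\mid x,y,z_{1:i-1})\le e^\varepsilon\,\mathrm R_i(S\mid x',y',z_{1:i-1})
\]
for all $i,S,y,y',z_{1:i-1}$ and all $x,x'$ that agree on the public features of user $i$. It is \emph{non-interactive} if the kernels ignore $z_{1:i-1}$. The value $\varepsilon=\infty$ means no constraint.
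\end{definition}

Appending the public features or independent randomness to a message preserves this inequality. An estimator may therefore be taken to be a function of $Z_{1:n}$.

\subsection{The \HoT{} Estimator}\label{sec:hot}

\paragraph{Partition}
Fix integers $0\le s<d$, $t\ge1$ and $p\ge0$. Each user first sends the public features and
\[
\tilde Y_i=Y_i+4M\xi_i/\varepsilon,
\]
where the $\xi_i$ are independent standard Laplace variables. The curator cuts each of the first $s$ axes into $t$ equal bins. On the other $d-s$ axes it grows a \emph{max-edge} tree of depth $p$, in which every node is halved along one of its longest edges. The partition $\pi$ is the product of the histogram and the tree. \citet{ma} choose among the longest edges by a variance criterion. We allow any rule based on the messages sent so far.

\paragraph{Privacy Mechanism}
A box $C$ is \emph{potential} for user $i$ if some point of $C$ agrees with $X_i$ on that user's public features. Let $I_i^C$ be the indicator of this event. For each potential $C\in\pi$, the user sends a bit $\beta_i^C$, obtained by flipping $\one_C(X_i)$ independently with probability $q=1/(1+e^{\varepsilon/4})$. The estimator is
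\begin{equation}\label{eq:hot}
\tilde f(x)=\frac{\sum_i\tilde Y_i\tilde V_i^C}{\sum_i\tilde V_i^C}
\quad\text{for }x\in C\in\pi,
\qquad\text{where}\quad \tilde V_i^C=I_i^C\,\frac{\beta_i^C-q}{1-2q}.
\end{equation}
A ratio with denominator zero is read as zero.

\begin{proposition}\label{prop:privacy}
Changing one user's label and private features changes the likelihood of the whole transcript by a factor of at most $e^\varepsilon$. If $\pi$ is fixed in advance, the mechanism is non-interactive $\varepsilon$-semi-feature LDP.
\end{proposition}

\section{Theoretical Results}

We state the lower bound in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:range} concerns the admissible budgets and is not needed for either proof.

\subsection{A Mini-max Lower Bound}\label{sec:lower}

\begin{assumption}\label{asp}
The marginal $\PX$ has a density with values in $[\underline c,\overline c]$, where $0<\underline c\le1\le\overline c$. For some $\alpha\in(0,1]$ and $c_L>0$, we have $|f^*(x)-f^*(x')|\le c_L\|x-x'\|_2^\alpha$ for all $x,x'$.
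\end{assumption}

Let $\mathcal F$ be the class of such laws. Define an effective sample size at scale $h$, and a critical scale, by
\begin{equation}\label{eq:N}
N(h)=\sum_{i=1}^n\bigl(1\wedge\psi h^{s_i}\bigr),
\qquad h_*=\max\bigl\{h\in(0,1]:h^{2\alpha+d}N(h)\le1\bigr\}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $\varepsilon\in(0,\infty]$ and $W$ be arbitrary. Every estimator $\widehat f$ based on a sequentially interactive $\varepsilon$-semi-feature LDP mechanism satisfies $\sup_{\mathcal F}\E\,\mathcal E(\widehat f)\gtrsim h_*^{2\alpha}$. In the aligned case this reads
\begin{equation}\label{eq:lower}
\sup_{\mathcal F}\E\,\mathcal E(\widehat f)\gtrsim
1\wedge\Bigl[(n\psi)^{-\frac{2\alpha}{2\alpha+d+s^*}}\vee n^{-\frac{2\alpha}{2\alpha+d}}\Bigr].
\end{equation}
\end{theorem}

Since $\psi\le(e^\varepsilon-1)^2$, this implies Theorem~4.2 of \citet{ma}, which has $(e^\varepsilon-1)^2$ in place of $\psi$. The cap at $1$ is implicit there. It is necessary because the zero estimator has excess risk at most $M^2$.

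To see where the rate comes from, flip the sign of a bump of height $h^\alpha$ on a cube of side $h$. The law of $Z_i$ moves by $O((1-e^{-\varepsilon})h^{\alpha+d})$ in total variation, because the cube has volume $h^d$. The likelihood ratio moves by $O((e^\varepsilon-1)h^{\alpha+s_i})$ uniformly, because the cube fills a fraction at most $h^{s_i}$ of each slice on which the public features are constant. The product of these two bounds controls the $\chi^2$ divergence.

\subsection{Convergence Rate of \HoT}\label{sec:upper}

Let $n\ge2$ and $\rho=\log n/(n\varepsilon^2)$. Following \citet{ma}, put
\begin{equation}\label{eq:pstar}
\delta(p)=\frac1n\sum_{i=1}^n2^{\frac{p}{d-s}\sum_{\ell>s}W_i^\ell},
\qquad
p^*\in\operatorname*{arg\,min}_{p\in\{0,1,2,\dots\}}
\Bigl(\rho\,2^{p\frac{d+s}{d-s}}\delta(p)+2^{-\frac{2\alpha p}{d-s}}\Bigr).
\end{equation}
Let $\lambda^*=\log_2\delta(p^*)/p^*$, with $\lambda^*=0$ if $p^*=0$. We abbreviate $m=s+\lambda^*(d-s)\in[s,d]$.

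\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asp} hold and let $W$ be arbitrary. Given a depth $p$, set $h=2^{-p/(d-s)}$ and $t=\lceil1/h\rceil$. For every $\varepsilon>0$, with probability at least $1-2/n^2$,
\begin{equation}\label{eq:general}
\|\tilde f-f^*\|_\infty^2\lesssim h^{2\alpha}
+\Bigl(1+\frac1{\varepsilon^2}\Bigr)\Bigl(1+\frac{\delta(p)}{\varepsilon^2h^s}\Bigr)\frac{\log n}{nh^d},
\end{equation}
provided that the right side is below a small constant. In particular, suppose that $n$ exceeds a constant and
\begin{equation}\label{eq:range}
1\lesssim\varepsilon^2\lesssim(n/\log n)^{\frac m{2\alpha+d}}.
\end{equation}
Then $p^*\asymp\log(n\varepsilon^2)$, and for $p=p^*$, with probability at least $1-2/n^2$,
\begin{equation}\label{eq:rate}
\mathcal E(\tilde f)\le\|\tilde f-f^*\|_\infty^2\lesssim
\Bigl(\frac{\log n}{n\varepsilon^2}\Bigr)^{\frac{2\alpha}{2\alpha+d+s+\lambda^*(d-s)}}.
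\end{equation}
\end{theorem}

If $\tilde f$ is clipped, its error is at most $2M$, so the proviso after \eqref{eq:general} and the condition that $n$ be large can be dropped.

Two observations shorten the proof. First, a max-edge tree can only produce cells from a fixed list of at most $(3/h)^d$ boxes, so a union bound handles its dependence on the data. Second, the ratio \eqref{eq:hot} is the root of the affine function $u\mapsto\sum_i(\tilde Y_i-u)\tilde V_i^C$. It is enough to show that this function is positive slightly below the values of $f^*$ on $C$ and negative slightly above them. The denominator needs no separate estimate.

For aligned preferences and $s\le s^*$, we have $\delta(p)=2^{p(s^*-s)/(d-s)}$ and hence $m=s^*$. This gives the following special case.

\begin{corollary}
Let the preferences be aligned and let $s\le s^*$. In the setting of \eqref{eq:rate}, with probability at least $1-2/n^2$,
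\begin{equation}\label{eq:aligned}
\mathcal E(\tilde f)\lesssim\rho^{\frac{2\alpha}{2\alpha+d+s^*}}.
\end{equation}
\end{corollary}

For each fixed $\varepsilon$, this matches \eqref{eq:lower} up to a logarithmic factor.

\subsection{Range of $\varepsilon$}\label{sec:range}

Theorem~4.3 of \citet{ma} asserts the excess risk bound in \eqref{eq:rate}, with probability $1-8/n^2$, for all $\varepsilon\lesssim(n/\log n)^{s/(\alpha+d-s)}$. Its proof uses both restrictions in \eqref{eq:range}. It treats $\tilde V_i^C$ as bounded, which requires $\varepsilon\gtrsim1$. It also requires $\varepsilon^2\lesssim t^s\delta(p)$, which at $p=p^*$ is our upper restriction. Neither end of the wider range can be kept.

\begin{proposition}\label{prop:range}
Let the preferences be aligned, with $1\le s=s^*<d$.
\begin{enumerate}
\item[(i)] If $\varepsilon=(n/\log n)^{s/(\alpha+d-s)}$, no estimator, private or not, satisfies \eqref{eq:aligned} with probability $1-8/n^2$ uniformly over $\mathcal F$ as $n\to\infty$.
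\item[(ii)] Let $d=s+1$, $\varepsilon=n^{-1/3}$ and $n\ge27$. Let $X$ be uniform and $Y\equiv M$. For all $p$ and $t$, and with or without clipping, $\mathcal E(\tilde f)\ge M^2/192$ with probability at least $1/192$, although $\rho\to0$.
\end{enumerate}
\end{proposition}

The failure in (ii) comes from multiplying two noisy reports, which gives a variance of order $\varepsilon^{-4}$. The estimator $\widehat f_h$ of Appendix~\ref{app:method} avoids this product.

\begin{theorem}\label{thm:weighted}
The estimator $\widehat f_h$ is non-interactive $\varepsilon$-semi-feature LDP. Under Assumption~\ref{asp}, the following hold for every $W$.
\begin{enumerate}
\item[(i)] With $h=2^{-p^*/(d-s)}$, it satisfies \eqref{eq:rate} with probability at least $1-2/n^2$ whenever $0<\varepsilon^2\lesssim(n/\log n)^{m/(2\alpha+d)}$.
\item[(ii)] With $h=h_*$, it satisfies $\E\,\mathcal E(\widehat f_h)\lesssim h_*^{2\alpha}$ for every $\varepsilon\in(0,\infty)$.
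\end{enumerate}
\end{theorem}

By Theorems~\ref{thm:lower} and~\ref{thm:weighted}(ii), the mini-max risk is of order $h_*^{2\alpha}$ for all personalized preferences, with no logarithmic gap and no gap at large $\varepsilon$.

\section{Limitations}

Like the original, our lower bound is for sequentially interactive mechanisms. A data-dependent tree makes \HoT{} query each user twice, which lies outside that class. A preset tree and the estimator $\widehat f_h$ lie inside it. For the unmodified \HoT{} with $\varepsilon\to0$, we prove only \eqref{eq:general}. Finally, the upper bounds use the lower bound on the design density, and their tuning depends on $\alpha$.

\begin{thebibliography}{99}

\bibitem[Asoodeh and Zhang(2024)]{asoodeh}
S.~Asoodeh and H.~Zhang. Contraction of locally differentially private mechanisms. \emph{IEEE Journal on Selected Areas in Information Theory}, 5, 2024.

\bibitem[Assouad(1983)]{assouad}
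P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I}, 296:1021--1024, 1983.

\bibitem[Berrett et~al.(2021)]{berrett}
T.~B. Berrett, L.~Gy\"orfi, and H.~Walk. Strongly universally consistent nonparametric regression and classification with privatised data. \emph{Electronic Journal of Statistics}, 15:2430--2453, 2021.

\bibitem[Brown and Low(1996)]{brown}
L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24(6):2524--2535, 1996.

\bibitem[Chaudhuri et~al.(2023)]{chaudhuri}
S.~Chaudhuri, K.~Miagkov, and T.~A. Courtade. Mean estimation under heterogeneous privacy demands. arXiv:2310.13137, 2023.

\bibitem[Duchi et~al.(2018)]{duchi}
J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright. Minimax optimal procedures for locally private estimation. \emph{Journal of the American Statistical Association}, 113(521):182--201, 2018.

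\bibitem[Duchi and Ruan(2024)]{ruan}
J.~C. Duchi and F.~Ruan. The right complexity measure in locally private estimation: It is not the Fisher information. \emph{Annals of Statistics}, 52(1), 2024.

\bibitem[Dwork et~al.(2010)]{drv}
C.~Dwork, G.~N. Rothblum, and S.~Vadhan. Boosting and differential privacy. In \emph{FOCS}, 2010.

\bibitem[Gy\"orfi and Kroll(2025)]{gyorfi}
L.~Gy\"orfi and M.~Kroll. On rate optimal private regression under local differential privacy. \emph{Statistica Sinica}, 35:613--627, 2025. arXiv:2206.00114.

\bibitem[Huber(1964)]{huber}
P.~J. Huber. Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35(1):73--101, 1964.

\bibitem[Ma et~al.(2025)]{ma}
Y.~Ma, K.~Jia, and H.~Yang. Locally private estimation with public features. In \emph{AISTATS}, 2025. arXiv:2405.13481.

\bibitem[Wang et~al.(2026)]{wang26}
H.~Wang, H.~Yang, and Y.~Ma. Value before disclosure: Data valuation under local differential privacy. arXiv:2612.20504, 2026.

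\bibitem[Wang et~al.(2017)]{wang17}
T.~Wang, J.~Blocki, N.~Li, and S.~Jha. Locally differentially private protocols for frequency estimation. In \emph{USENIX Security Symposium}, pages 729--745, 2017.

\bibitem[Ye and Barg(2018)]{ye}
M.~Ye and A.~Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. \emph{IEEE Transactions on Information Theory}, 64(8), 2018.

\bibitem[Zhao et~al.(2025)]{zhao}
P.~Zhao, C.~Ma, L.~Shen, S.~Wang, and R.~Fan. On theoretical limits of learning with label differential privacy. arXiv:2502.14309, 2025.

\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:method} defines the estimator of Theorem~\ref{thm:weighted}. Appendices~\ref{app:privacy}--\ref{app:lemma} contain the complete proof of the main result, and Appendix~\ref{app:range} proves the statements of Section~\ref{sec:range}.

\section{Related Methodology: A Reweighted Estimator}\label{app:method}

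Given $h\in(0,1]$, cut $[0,1]^d$ into cubes of side $1/\lceil1/h\rceil$. User $i$ sends the public features and privately draws a sign $\sigma_i$ with conditional mean $Y_i/M$. For each potential cube $C$ and each sign $b$, the user sends an independent bit $\beta_i^{C,b}$. The bit has mean $1/2$ if $X_i\in C$ and $\sigma_i=b$, and mean $q'=1/(1+e^\varepsilon)$ otherwise. Put
\[
U_i^{C,b}=I_i^C\,\frac{\beta_i^{C,b}-q'}{1/2-q'},\qquad w_i=1\wedge\psi h^{s_i}.
\]
On $C$, the estimator $\widehat f_h$ is the clipped value of
\[
M\,\frac{\sum_iw_i\,(U_i^{C,+}-U_i^{C,-})}{\sum_iw_i\,(U_i^{C,+}+U_i^{C,-})}.
\]

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:privacy}}\label{app:privacy}

\begin{proof}
Changing $Y_i$ changes the density of $\tilde Y_i$ by a factor of at most $e^{2M\varepsilon/(4M)}=e^{\varepsilon/2}$. Given the first-round messages, the partition and the potential cells are fixed. Changing the private features then alters at most two of the indicators $\one_C(X_i)$, and each contributes a factor of at most $(1-q)/q=e^{\varepsilon/4}$. If $\pi$ is preset, the two rounds can be sent together.
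\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\emph{(i) The hypotheses.}
Cut $[0,1]^d$ into cubes of side $h=1/\lceil1/h_*\rceil\in[h_*/2,h_*]$, and let $\Gamma$ be the union of their boundaries. Put
\[
\phi(x)=c_0\operatorname{dist}(x,\Gamma)^\alpha\le\frac{h^\alpha}2,
\qquad c_0=\frac12\wedge\frac{c_L}{2M}.
\]
For a vector $\theta$ with one sign per cube, let $g_\theta=\theta_C\phi$ on the cube $C$. Under $\mathrm P_\theta$, let $X$ be uniform and let $Y=\pm M$ with probabilities $(1\pm g_\theta(X))/2$. The regression function is $f_\theta=Mg_\theta$. We have $|g_\theta(x)-g_\theta(x')|\le2c_0\|x-x'\|_2^\alpha$. Within one cube this holds because the distance to $\Gamma$ is $1$-Lipschitz. For different cubes it holds because the segment from $x$ to $x'$ meets $\Gamma$. Hence $\mathrm P_\theta\in\mathcal F$.

\medskip
\emph{(ii) One message.}
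Let $\theta'$ be $\theta$ with the sign of one cube $C$ flipped. Fix a user $i$ and the earlier messages. Let $Q$ and $Q'$ be the conditional laws of $Z_i$ under $\theta$ and $\theta'$. For an event $S$, write $R^\pm(x)=\mathrm R_i(S\mid x,\pm M,z_{1:i-1})$. The record of user $i$ is independent of the earlier messages, so
\[
Q(S)=\int\Bigl(\frac{1+g_\theta}2R^++\frac{1-g_\theta}2R^-\Bigr)dx,
\qquad
|Q'(S)-Q(S)|\le\frac{h^\alpha}2\int_C|R^+-R^-|\,dx .
\]
The last integral is at most each of the following three quantities.
\begin{enumerate}
\item[(a)] $(1-e^{-\varepsilon})h^d$. Indeed, $R^+$ and $R^-$ lie in $[0,1]$ and are within a factor $e^\varepsilon$ of each other.
\item[(b)] $4Q(S)$. Indeed, both weights $(1\pm g_\theta)/2$ are at least $1/4$.
\item[(c)] $(e^\varepsilon-1)h^{s_i}Q(S)$, when $\varepsilon<\infty$. Let $Q(S\mid v)$ be the probability of $S$ given that the public features equal $v$. By privacy, all values of $R^\pm$ on this slice lie in one interval $[a,e^\varepsilon a]$, and so does their average $Q(S\mid v)$. Thus $|R^+-R^-|\le(e^\varepsilon-1)Q(S\mid v)$ on the slice. Integrating over the private coordinates of $C$ gives the factor $h^{s_i}$, and $\int Q(S\mid v)\,dv=Q(S)$.
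\end{enumerate}
These bounds hold for every $S$. By (b), the density $\Lambda_i=dQ'/dQ$ exists.\footnote{As usual, we take the message $\sigma$-fields to be countably generated, so that $\Lambda_i$ can be chosen jointly measurable in $z_{1:i}$. This loses nothing. A measurable estimator depends on countably many events of each message, and so, going backward from user $n$, do the kernels restricted to those events.} By (a), and by (b) and (c),
\[
\|\Lambda_i-1\|_{L_1(Q)}\le(1-e^{-\varepsilon})h^{\alpha+d},
\qquad
\|\Lambda_i-1\|_{L_\infty(Q)}\le2h^\alpha\bigl(1\wedge(e^\varepsilon-1)h^{s_i}\bigr).
\]
Multiplying the two bounds gives
\begin{equation}\label{eq:one}
\E_Q\Lambda_i^2=1+\E_Q(\Lambda_i-1)^2\le1+2h^{2\alpha+d}\bigl(1\wedge\psi h^{s_i}\bigr).
\end{equation}

\medskip
\emph{(iii) All messages.}
The likelihood ratio of the transcript is $\Lambda=\prod_i\Lambda_i$. Since \eqref{eq:one} holds for every history, integrating out $Z_n,\dots,Z_1$ in turn gives
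\[
\E_\theta\Lambda^2\le\exp\bigl(2h^{2\alpha+d}N(h)\bigr)\le e^2 .
\]
Let $\mathrm{mse}_\theta(x)=\E_\theta(\widehat f(x)-f_\theta(x))^2$. For $x\in C$, the triangle and Cauchy--Schwarz inequalities give
\begin{align*}
2M\phi(x)=|f_{\theta'}(x)-f_\theta(x)|
&\le\E_{\theta'}|\widehat f(x)-f_{\theta'}(x)|+\E_\theta\bigl[\Lambda\,|\widehat f(x)-f_\theta(x)|\bigr]\\
&\le\sqrt{\mathrm{mse}_{\theta'}(x)}+e\sqrt{\mathrm{mse}_\theta(x)}
\le3\sqrt{\mathrm{mse}_{\theta'}(x)+\mathrm{mse}_\theta(x)}.
\end{align*}
Square this and average over $\theta$. The map $\theta\mapsto\theta'$ is a bijection, so the average of $\mathrm{mse}_\theta(x)$ is at least $2M^2\phi(x)^2/9$. This holds in every cube, and $\phi\ge c_0(h/4)^\alpha$ on a set of volume $2^{-d}$. Therefore
\[
\max_\theta\E_\theta\,\mathcal E(\widehat f)\ge\frac{2M^2}9\int\phi^2\,dx\gtrsim h_*^{2\alpha}.
\]
In the aligned case, $h^{2\alpha+d}N(h)\le1$ exactly when $nh^{2\alpha+d}\le1$ or $n\psi h^{2\alpha+d+s^*}\le1$. This gives \eqref{eq:lower}.
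\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Call $C\subset[0,1]^d$ an \emph{$h$-box} if it is a product of intervals with lengths in $[h/2,2h]$. For such a box, Assumption~\ref{asp} gives
\begin{equation}\label{eq:box}
\PX(C)\asymp h^d,\qquad \E I_i^C\lesssim h^{d-s_i},\qquad
\sup_{x,x'\in C}|f^*(x)-f^*(x')|\le r_0:=c_L(2\sqrt d\,h)^\alpha .
\end{equation}

\begin{lemma}[\textbf{Locating a ratio}]\label{lem}
Let $C$ be a fixed $h$-box, let $w_1,\dots,w_n>0$ be fixed weights, and put $N=\sum_iw_i$. Let $(T_i,D_i)$ be independent pairs. Suppose that for every $|u|\le3M$ the variables $G_i=T_i-uD_i$ satisfy
\[
\E G_i=w_i\int_C(f^*-u)\,d\PX,\qquad |G_i|\le(1+|\xi_i|)H_i,\qquad H_i\lesssim1,\qquad\sum_i\E H_i^2\lesssim Nh^d,
\]
where $\xi_i$ is standard Laplace and independent of $H_i$. Then there is a constant $c>0$ such that, for $r_0\le r\le M$,
\[
\Prob\Bigl(\,\sup_{x\in C}\Bigl|\frac{\sum_iT_i}{\sum_iD_i}-f^*(x)\Bigr|>3r\Bigr)\le2\exp(-cNh^dr^2).
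\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{(i) A fixed list of cells.}
Along each branch, a max-edge tree halves every axis once before it halves any axis again. Each edge of a leaf is therefore a dyadic interval of length $2^{-k}$ or $2^{-k-1}$, where $k=\lfloor p/(d-s)\rfloor$. There are $3\cdot2^k\le3/h$ such intervals, and a histogram axis has $t\le2/h$ bins. So the cells of $\pi$ belong to a non-random family $\mathcal C$ of at most $(3/h)^d$ $h$-boxes.

Draw the flipping coins in advance for all users and all $C\in\mathcal C$, and use them to define every $\tilde V_i^C$. The tree does not see these coins, so revealing only the bits for $C\in\pi$ reproduces the protocol. For each fixed $C\in\mathcal C$, the pairs $(\tilde Y_i,\tilde V_i^C)$ are now independent across users.

\medskip
\emph{(ii) The bound \eqref{eq:general}.}
We have $|\tilde V_i^C|\le(1-q)/(1-2q)\le1+4/\varepsilon$. Given $(X_i,Y_i,\xi_i)$, the variable $\tilde V_i^C$ has mean $\one_C(X_i)$ and variance
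\[
I_i^C\frac{q(1-q)}{(1-2q)^2}=\frac{I_i^C}{4\sinh^2(\varepsilon/8)}\le\frac{16I_i^C}{\varepsilon^2}.
\]
Since $s_i\le s+\sum_{\ell>s}W_i^\ell$, we also have
\begin{equation}\label{eq:delta}
\frac1n\sum_ih^{-s_i}\le h^{-s}\delta(p).
\end{equation}
By \eqref{eq:box}, it follows that $\sum_i\E(\tilde V_i^C)^2\lesssim nh^d\bigl(1+\delta(p)/(\varepsilon^2h^s)\bigr)$. Hence the hypotheses of Lemma~\ref{lem} hold with
\[
T_i=w\tilde Y_i\tilde V_i^C,\qquad D_i=w\tilde V_i^C,\qquad H_i=4Mw\Bigl(1+\frac1\varepsilon\Bigr)|\tilde V_i^C|,
\]
where the common weight $w_i=w$, which cancels in the ratio, is given by
\[
\frac1w=\Bigl(1+\frac1{\varepsilon^2}\Bigr)\Bigl(1+\frac{\delta(p)}{\varepsilon^2h^s}\Bigr).
\]
With $N=nw$, the right side of \eqref{eq:general} is $h^{2\alpha}+\log n/(Nh^d)$. Take $r=r_0+\sqrt{3\log n/(cNh^d)}$. If that right side is small enough, then $r\le M$ and, as $N\le n$, also $|\mathcal C|\le(3/h)^d\le n$. Each box fails with probability at most $2/n^3$, and a union bound proves \eqref{eq:general}.

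\medskip
\emph{(iii) The depth $p^*$.}
Write the objective in \eqref{eq:pstar} as $a_p+b_p$. Then
\[
a_0=\rho,\qquad b_0=1,\qquad \frac{a_{p+1}}{a_p}\in[2,4^d],\qquad \frac{b_{p+1}}{b_p}=2^{-\frac{2\alpha}{d-s}}\in[\tfrac14,1).
\]
Comparing $p^*$ with $p^*+1$ gives $b_{p^*}\lesssim a_{p^*}$, so $p^*\ge1$ when $\rho$ is small. Comparing it with $p^*-1$ then gives $a_{p^*}\le6b_{p^*}$. At $p=p^*$ we have $h^{-s}\delta(p)=h^{-m}$, so $a_{p^*}\asymp b_{p^*}$ says that $\rho h^{-d-m}\asymp h^{2\alpha}$. Thus, for small $\rho$,
\begin{equation}\label{eq:balance}
h\asymp\rho^{\frac1{2\alpha+d+m}},\qquad
\varepsilon^2h^m\asymp\Bigl[\varepsilon^{2(2\alpha+d)}\Bigl(\frac{\log n}n\Bigr)^m\Bigr]^{\frac1{2\alpha+d+m}}.
\end{equation}
Under \eqref{eq:range}, $\rho$ is small for large $n$, and $p^*\asymp\log(1/\rho)\asymp\log(n\varepsilon^2)$. Moreover $\varepsilon^{-2}\lesssim1$ and $\varepsilon^2h^m\lesssim1$. The right side of \eqref{eq:general} is therefore of order $h^{2\alpha}+\rho h^{-d-m}\asymp\rho^{2\alpha/(2\alpha+d+m)}$, which is small. This proves \eqref{eq:rate}.
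\end{proof}

\subsection{Proof of Lemma~\ref{lem}}\label{app:lemma}

\begin{proof}
Fix $x_0\in C$ and put $u_\pm=f^*(x_0)\pm2r$, so that $|u_\pm|\le3M$. First take $u=u_+$. By \eqref{eq:box}, $\sum_i\E G_i\le-c_1rNh^d$ for a constant $c_1>0$. Let $K_0$ be a constant bounding the $H_i$. For $0<\tau\le1/(2K_0)$, the inequality $e^z\le1+z+z^2e^{|z|}$ gives
\[
\E e^{\tau G_i}\le1+\tau\,\E G_i+\tau^2\,\E H_i^2\cdot\E\bigl[(1+|\xi_i|)^2e^{(1+|\xi_i|)/2}\bigr].
\]
The last expectation is a finite absolute constant. By independence,
\[
\Prob\Bigl(\sum_iG_i\ge0\Bigr)\le\prod_i\E e^{\tau G_i}\le\exp\bigl(-Nh^d(c_1r\tau-K\tau^2)\bigr)
\]
for a constant $K$, which we may take to be at least $c_1MK_0$. The choice $\tau=c_1r/(2K)$ is then allowed, and gives the bound $\exp(-cNh^dr^2)$ with $c=c_1^2/(4K)$. The same argument applies to $-G_i$ at $u=u_-$. Outside these two events,
\[
u_-\sum_iD_i<\sum_iT_i<u_+\sum_iD_i .
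\]
Since $u_-<u_+$, this forces $\sum_iD_i>0$. The ratio thus lies within $2r$ of $f^*(x_0)$, and so within $3r$ of $f^*(x)$ for all $x\in C$.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:range}}\label{app:range}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
(i) Since $2s/(\alpha+d-s)>s/(2\alpha+d)$, the right side of \eqref{eq:aligned} is $o(n^{-2\alpha/(2\alpha+d)})$. After clipping, the failure event adds at most $32M^2/n^2$ to the expected excess risk. This contradicts \eqref{eq:lower} with $\varepsilon=\infty$.

(ii) The tree has one axis, so $\pi$ is not random. Fix $x\in C\in\pi$, condition on the $X_i$, and let $k=\sum_iI_i^C$ and $D=\sum_i\tilde V_i^C$. Then $\E D^2\le k^2+16k/\varepsilon^2\le17kn$, so $D^2\le34kn$ with probability at least $1/2$. Condition also on bits for which this holds. If $D=0$, then $\tilde f(x)=0$. Otherwise
\[
\zeta:=\tilde f(x)-M=\frac{4M}{\varepsilon D}\sum_i\xi_i\tilde V_i^C
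\]
is a linear combination of independent Laplace variables. It is symmetric and satisfies $\E\zeta^4\le6(\E\zeta^2)^2$. Whenever $I_i^C=1$, we have $|\tilde V_i^C|\ge1/(e^{\varepsilon/4}-1)\ge1/\varepsilon$. Hence
\[
\E\zeta^2\ge\frac{32M^2k}{\varepsilon^4\cdot34kn}=\frac{16}{17}M^2n^{1/3}\ge2M^2 .
\]
By Cauchy--Schwarz, $\frac12\E\zeta^2\le\E[\zeta^2\one\{|\zeta|\ge M\}]\le(\E\zeta^4)^{1/2}\,\Prob(|\zeta|\ge M)^{1/2}$. So $\Prob(|\zeta|\ge M)\ge1/24$, and $\Prob(\zeta\le-M)\ge1/48$ by symmetry. Removing the conditioning, $\Prob(\tilde f(x)\le0)\ge1/96$ for every $x$. The volume of $\{\tilde f\le0\}$ is therefore at least $1/192$ with probability at least $1/192$. On that set the error is at least $M$, also after clipping.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Changing the user's cube and sign affects the laws of at most two bits. It changes the likelihood by a factor of at most $\frac{1/2}{q'}\cdot\frac{1-q'}{1/2}=e^\varepsilon$. Averaging over $\sigma_i$ preserves this bound, which proves privacy.

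Fix a cube $C$, and let $J=\one\{X_i\in C,\ \sigma_i=b\}$. Given $(X_i,Y_i,\sigma_i)$, the variable $U_i^{C,b}$ has mean $J$ and second moment $2J+4I_i^C/\psi$. Also $|U_i^{C,b}|\le2e^\varepsilon/(e^\varepsilon-1)\le2(1+\psi^{-1/2})$. By \eqref{eq:box} and the choice of $w_i$,
\[
w_i|U_i^{C,b}|\le4,\qquad \E(U_i^{C,b})^2\lesssim h^d\Bigl(1+\frac1{\psi h^{s_i}}\Bigr)\le\frac{2h^d}{w_i}.
\]
So Lemma~\ref{lem} applies with $N=N(h)$, any independent $\xi_i$, and
\[
T_i=Mw_i(U_i^{C,+}-U_i^{C,-}),\quad
D_i=w_i(U_i^{C,+}+U_i^{C,-}),\quad
H_i=4Mw_i\bigl(|U_i^{C,+}|+|U_i^{C,-}|\bigr).
\]

(i) By \eqref{eq:psi}, Jensen's inequality and \eqref{eq:delta},
\[
N(h)\ge\sum_i\frac1{1+h^{-s_i}/\varepsilon^2}\ge\frac n{1+\delta(p^*)/(\varepsilon^2h^s)}.
\]
The union bound of Appendix~\ref{app:upper} now gives \eqref{eq:general} for $\widehat f_h$ without the factor $1+\varepsilon^{-2}$. If $\rho$ is small, \eqref{eq:balance} turns this into \eqref{eq:rate} as before. Otherwise \eqref{eq:rate} holds by clipping.

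(ii) The clipped error is at most $2M$. Integrating the tail bound of Lemma~\ref{lem} gives, for every $x$,
\[
\E\bigl(\widehat f_h(x)-f^*(x)\bigr)^2
=\int_0^M18r\,\Prob\bigl(|\widehat f_h(x)-f^*(x)|>3r\bigr)\,dr
\le9r_0^2+\frac{18}{c\,h^dN(h)}.
\]
If $h=h_*<1$, then $h^{2\alpha+d}N(h)=1$ by continuity, and the right side is $O(h_*^{2\alpha})$. If $h_*=1$, the claim holds by clipping.
\end{proof}

\end{document}
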